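\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cof}{\operatorname{cof}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Damping Needed to Preserve Convexity in Newton's Algorithm for the Periodic $L^2$ Optimal Transport Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the damped Newton algorithm of Loeper--Rapetti and Saumier--Agueh--Khouider for periodic optimal transport, before discretization and started from the identity map. Let the dimension be at least two, let the target density be uniform, and let the source density be within a small $\varepsilon$ of $1$ and smooth at scale $1/N$. We prove that, for large $N$, the least constant damping parameter which keeps the iterates convex for all such sources lies between $N^{c\varepsilon}$ and $N^{C\varepsilon}$. The larger value also gives geometric convergence. We then show that a line search does not remove this power. There is a single source for which every sequence of step sizes in $(0,1]$ needs $N^{c\varepsilon}$ steps to reduce the residual by a fixed factor, provided that it preserves convexity and keeps the $L^1$ residual below the square root of its initial value. The main idea is to reduce the whole Newton iteration, for suitable densities, to a system of ordinary differential equations in the logarithm of the scale.
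\end{abstract}

\section{Introduction}

The $L^2$ optimal transport problem asks for the map which carries a probability density $f$ to a probability density $g$ with the least mean square displacement. By a theorem of Brenier \cite{B}, extended to periodic densities by Cordero-Erausquin \cite{CE}, this map is the gradient of a convex function $\Psi$. When the densities are periodic, smooth and positive, $\Psi$ is a classical solution of the Monge-Amp\`ere equation
\begin{equation}\label{MA}
g(\nabla\Psi)\det D^2\Psi=f .
\end{equation}

Loeper and Rapetti \cite{LR} proposed to solve (\ref{MA}) with $g=1$ by Newton's method, each correction being divided by a damping parameter $\tau\ge1$. Saumier, Agueh and Khouider \cite{SAK} treated a general target. They showed that the iterates remain convex and converge for some $\tau$ depending on the H\"older norms and the extreme values of the densities. This $\tau$ is not explicit, and they raise the question of estimating it in advance. Kitagawa, M\'erigot and Thibert \cite{KMT} also point to this as a drawback of the method. For discretized problems, Mirebeau \cite{Mi} and the authors of \cite{KMT} choose the damping by a line search instead. The numerical evidence is mixed: $\tau\le2$ was always enough for the Fourier implementation of \cite{SAK}, while Browne et al.\ \cite{BP} saw a Newton method fail by mesh tangling on fine grids. We know of no earlier lower bound on $\tau$, or on the number of steps, for the algorithm of \cite{LR,SAK}.

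Our goal is to determine the order of $\tau$ in what appears to be the easiest case. We take $g=1$ and a source $f$ which differs from $1$ by at most a small $\varepsilon$ and has no details finer than $1/N$. One may think of an image of low contrast with $N$ pixels per side. The first Newton correction solves a Poisson equation and has Hessian $\mathcal O(\varepsilon\log N)$, so a logarithmic damping might seem to suffice. We show that, in every dimension $d\ge2$ and for large $N$, the damping needed to preserve convexity is a power of $N$ whose exponent is comparable to $\varepsilon$. The lower bound extends to the number of steps under any step-size rule which preserves convexity and does not let the $L^1$ residual grow too much. This includes every such rule that decreases the residual in $L^1$, $L^2$ or $L^\infty$.

The closest earlier result is that of Figalli, Jhaveri and Mooney \cite{FJM}. They proved that the $C^{2,\alpha}$ norm of a strictly convex solution depends polynomially, and in general superlinearly, on the $C^\alpha$ norm of $f$. Their examples are exact solutions with very eccentric sections. Such examples do not bound the Newton iterates, because the errors of the early steps change the equation solved by the later ones. We therefore follow all the iterates at once. Our densities depend only on the polar angle over long ranges of scales, and the Hessians of the iterates then obey ordinary differential equations in the logarithm of the scale. Reductions of this kind are known for linear elliptic equations; see Maz'ya and McOwen \cite{MM}. Here the reduced system is nonlinear and has an unstable equilibrium. We use it to make one Newton correction destroy convexity while all the earlier Hessians remain near the identity.

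Section \ref{setting} describes the algorithm, and Section \ref{results} states the results. In Section \ref{model} we construct the examples in the plane, and in Section \ref{lower} we move them to the torus. Section \ref{upper} proves the upper bound. Section \ref{target} shows that the upper bound does not extend to oscillating targets, and Section \ref{conc} contains some final remarks.

\section{Problem setting}\label{setting}

We identify $1$-periodic functions on $\R^d$ with their restrictions to $\Omega=[0,1]^d$, and write $\Psi=|x|^2/2+u$ with $u$ periodic. We denote by $\I$ the identity matrix and by $\cof$ the cofactor matrix. We put $A:B={\rm Tr}(AB)$ and $|A|^2=A:A$ for symmetric matrices. Except in Section \ref{target}, we take $g=1$. Given step sizes $t_n\in(0,1]$, the algorithm starts from $u_0=0$ and reads
\begin{equation}\label{algo}
\left\{\begin{array}{l}
f_n=\det(\I+D^2u_n),\\[2pt]
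\cof(\I+D^2u_n):D^2\theta_n=f-f_n,\qquad \int_\Omega\theta_n=0,\\[2pt]
u_{n+1}=u_n+t_n\theta_n .
\end{array}\right.
\end{equation}
The algorithm of \cite{LR,SAK} is the case $t_n=1/\tau$.

We call $u$ \emph{admissible} if $\I+D^2u$ is positive definite everywhere. We always have $\int_\Omega f_n=1$. Hence, if $f$ is smooth and $u_n$ is admissible, the linear equation has a unique smooth solution. If $u_n$ is not admissible, the linear equation is not elliptic, and we regard the algorithm as having broken down.

It is convenient to measure the progress of the algorithm by
\[
s_n=1-\prod_{k<n}(1-t_k).
\]
If the equation were linear, we would have $f-f_n=(1-s_n)(f-1)$. We denote by $\mathcal F(\varepsilon,N)$ the set of smooth periodic probability densities such that
\[
\|D^j(f-1)\|_{L^\infty}\le\varepsilon N^j,\qquad j=0,1,2,3 .
\]
If $f$ depends only on $(x_1,x_2)$, then so do the iterates, by uniqueness. It is therefore enough to prove the lower bounds for $d=2$. In that dimension we have two elementary estimates.

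\begin{lem}\label{elem}
Let $d=2$ and let $u_n$ be admissible. Then $\|u_n\|_{L^4}\le C\|f_n-1\|_{L^1}$. If moreover $f_n\ge f/4$, then $\|f-f_{n+1}\|_{L^1}\le\|f-f_n\|_{L^1}$.
\end{lem}

\begin{proof}
We have $\Delta u_n\ge2(\sqrt{f_n}-1)\ge-2|f_n-1|$ and $\int\Delta u_n=0$, so $\|\Delta u_n\|_{L^1}\le4\|f_n-1\|_{L^1}$. The first claim follows because the Green function of the torus is in $L^4$.

Put $h=f-f_n$. The eigenvalues of $(\I+D^2u_n)^{-1}D^2\theta_n$ are real with sum $h/f_n$. Thus $\det D^2\theta_n\le h^2/(4f_n)\le(3h^++h^-)/4$, and
\[
f_{n+1}-f=-(1-t_n)h+t_n^2\det D^2\theta_n\le(1-t_n)h^-+t_n^2(3h^++h^-)/4 .
\]
Both $h$ and $f_{n+1}-f$ have mean zero. Integrating the positive part gives $\|f-f_{n+1}\|_{L^1}\le(1-t_n+t_n^2)\|h\|_{L^1}$.
\end{proof}

\section{Bounds on the damping parameter}\label{results}

In the three theorems below, $d\ge2$, $0<\varepsilon\le\varepsilon_0(d)$ and $N\ge N_0(\varepsilon,d)$. The constant $c>0$ is absolute, and $C$ depends only on $d$. We begin with step sizes chosen in advance.

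\begin{thm}\label{T1}
Let $t_0,\dots,t_{n-1}\in(0,1]$ satisfy $n\le N^{c\varepsilon}$ and $s_n\ge1/2$. Then there is $f\in\mathcal F(\varepsilon,N)$ for which one of $u_1,\dots,u_n$ is not admissible. In particular, for every constant damping parameter $1\le\tau\le N^{c\varepsilon}$, the algorithm breaks down within $\tau$ steps for some $f\in\mathcal F(\varepsilon,N)$.
\end{thm}

The last assertion follows from $(1-1/\tau)^{\lfloor\tau\rfloor}\le1/2$. In the next theorem the density is chosen first, so the step sizes may depend on it in any way.

\begin{thm}\label{T2}
There is $f\in\mathcal F(\varepsilon,N)$, $f\not\equiv1$, with the following property. Let $n\le N^{c\varepsilon}$, and let $t_0,\dots,t_{n-1}\in(0,1]$ be any step sizes for which $u_1,\dots,u_n$ are admissible and
\begin{equation}\label{safe}
\|f-f_k\|_{L^1}\le\|f-f_0\|_{L^1}^{1/2},\qquad k\le n .
\end{equation}
Then $s_n<1/2$, and $\|f-f_n\|_{L^p}\ge c\|f-f_0\|_{L^p}$ for all $1\le p\le\infty$.
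\end{thm}

Since $|f-f_0|\le1$, condition (\ref{safe}) holds if the residual never exceeds its initial value in $L^1$, or in $L^2$. Our $f$ depends on two variables, so by Lemma \ref{elem} it also holds if $f_k\ge f/4$ for all $k$. This covers rules which decrease the residual in $L^\infty$, the pointwise bounds on $f_k$ maintained in \cite{SAK}, and the continuous analogue of the rule in \cite{KMT}.

Finally, the exponent in these theorems has the right order.

\begin{thm}\label{T3}
Let $f\in\mathcal F(\varepsilon,N)$ and $t_n=1/\tau$ with $\tau\ge N^{C\varepsilon}$. Then all the iterates are admissible, they converge in $C^{2,1/2}$ to the admissible solution of $\det(\I+D^2u)=f$, and
\[
\|f-f_n\|_{L^\infty}\le3\varepsilon\Big(1-\frac1{2\tau}\Big)^n .
\]
\end{thm}

\section{A planar model}\label{model}

In this section and the next, $d=2$. The constants $C$ and those implied by $\mathcal O(\cdot)$ are absolute unless their arguments are shown. There is a small amplitude $\delta>0$, which is always chosen last. We write $o(1)$ for a quantity that tends to $0$ with $\delta$, uniformly in the step sizes, their number, and the durations introduced below.

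\subsection{Derivation of the reduced equations}

We write $x=e^{-\ell}(\cos\varphi,\sin\varphi)$ and call $\ell$ the \emph{depth}. Let $\gamma\in(0,1)$ be a small absolute constant, to be fixed in Lemma \ref{short}. We use three angular profiles:
\[
\text{seed: }-\cos2\varphi,\qquad
\text{amplifier: }-\gamma\cos4\varphi-\tfrac43\cos6\varphi,\qquad
\text{burst: }-\tfrac43\cos6\varphi .
\]
A \emph{trap} consists of four consecutive \emph{stages}, starting at depth $0$: a seed, an amplifier, a second seed and a burst. Each stage has a \emph{duration} $T_i\ge0$ and occupies an interval of depths of length $T_i/\delta$. The duration of the trap is $\sum T_i$. Take the function which equals the corresponding profile on each stage and $0$ elsewhere. Let $F$ be its convolution in $\ell$ with a fixed nonnegative mollifier supported in $[-1,1]$. The density of the trap is
\[
f=1+2\delta F .
\]
Note that $F$ has mean zero on every circle centered at the origin.

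Fix step sizes $t_0,\dots,t_n$ with $s_n\le1/2$. Then $s_k\le\sum_{j<k}t_j\le2s_k$ for $k\le n$. We run (\ref{algo}) on $\R^2$, replacing periodicity by the condition $D^2\theta_k\in L^2$; affine functions play no role. Since $\|D^2w\|_{L^2}=\|\Delta w\|_{L^2}$, a Neumann series gives a unique $D^2\theta_k$ whenever $\sup|D^2u_k|<1$. By elliptic regularity it lies in every Sobolev space $H^r$, where it depends continuously on the durations. By uniqueness, $\theta_k$ may be taken even in $x_1$ and in $x_2$.

On the annulus $A_\ell$ of depths in $[\ell-1,\ell+1]$ we use the scale-invariant quantities
\[
|G|_\ell=\sup_{A_\ell}|G|,\qquad[G]_\ell=e^{-\ell/4}[G]_{C^{1/4}(A_\ell)},\qquad\|G\|_\ell=|G|_\ell+[G]_\ell .
\]
Induction on $k$ and the Schauder estimate on annuli show that $\|D^2\theta_k\|_\ell/\min(1,e^\ell)$ is bounded. We use this only to justify absorbing terms.

If $w$ is smooth away from the origin and $D^2w\in L^\infty(\R^2)$, then
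\begin{equation}\label{CZ1}
[D^2w]_\ell\le C\int_\R e^{-|\ell-\ell'|}[\Delta w]_{\ell'}\,d\ell' .
\end{equation}
If also $D^2w\in L^2$, then
\begin{equation}\label{CZ2}
\|D^2w\|_\ell\le C\int_\R\min\big(1,e^{2(\ell-\ell')}\big)\|\Delta w\|_{\ell'}\,d\ell' .
\end{equation}
Indeed, scale to $\ell=0$. By Liouville's theorem, $D^3w$ in the first case and $D^2w$ in the second are obtained from $\Delta w$ by convolution with derivatives of the Newtonian kernel. The part of $\Delta w$ at depths $|\ell'|\le3$ is handled by the Schauder estimate. On the rest, the kernel is bounded by $C|x-y|^{-3}$ or $C|x-y|^{-2}$ respectively. For (\ref{CZ1}) one first subtracts a multiple of $|x|^2$ so that $\Delta w$ vanishes at a point of $A_0$, and bounds $|\Delta w|_{\ell'}$ by the oscillations on the intermediate annuli.

For a symmetric matrix $A$, put $p(A)=(A_{11}+A_{22})/2$ and $q(A)=(A_{11}-A_{22})/2-iA_{12}$. The eigenvalues of $A$ are $p\pm|q|$, and
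\begin{equation}\label{bil}
-\tfrac12\cof A:B=\re\big(\overline{q(A)}q(B)\big)-p(A)p(B).
\end{equation}
For a sequence $(X_j)$ define $\av X_0=0$ and $\av X_{k+1}=(1-t_k)\av X_k+t_kX_k$. Then $\av1_k=s_k$, $|\av X_k|\le\sum_{j<k}t_j|X_j|$ and $u_k=\av{u+\theta}_k$. With $Q_k=-\frac12\cof D^2u_k:(D^2\theta_k+\frac12D^2u_k)$, the Newton equation becomes
\begin{equation}\label{peq}
p(D^2u_k+D^2\theta_k)=\delta F+Q_k,\qquad p(D^2\theta_k)=(1-s_k)\delta F+Q_k-\av Q_k .
\end{equation}

Our main unknown is the mean value $J_k(\ell)$ of $q(D^2\theta_k)$ over the disc $|x|\le e^{-\ell}$. It is real by symmetry, and $J_k(-\infty)=0$. We also put
\[
a_k=\sum_{j<k}t_jJ_j,\qquad V_k=\sum_{j<k}t_j|J_j|,\qquad U_k(\ell)=\sum_{j<k}t_j|D^2\theta_j|_\ell .
\]
Let $\Pi G(\ell)=\frac1\pi\int_0^{2\pi}G\cos2\varphi\,d\varphi$, and let a prime denote $d/d\ell$. Then
\begin{equation}\label{res}
J_k'=-\Pi\,p(D^2\theta_k).
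\end{equation}
To see this, let $q_0$ be the mean of $q(D^2\theta_k)$ on the circle and let $p_1=\frac12\Pi p(D^2\theta_k)$. The identity $\partial_{\bar z}q=\partial_zp$ gives $(q_0-p_1)'=-2p_1$. So both $q_0-p_1$ and $J_k$ are bounded solutions of $y'=2(y-q_0)$, and they coincide. Formula (\ref{res}) expresses the classical resonance $\Delta(r^2\log r\cos2\varphi)=4\cos2\varphi$.

Let $\eta>0$ be a small absolute constant. We call a trap \emph{$n$-tame} if $\theta_0,\dots,\theta_{n-1}$ are defined and $\sup_\ell U_n\le\eta$. Then $\theta_n$ is defined too, although it may be large, and $V_n\le\eta$. Let $\omega(\ell)=e^{-r/4}$, where $r$ is the distance from $\ell$ to $[0,\sum T_i/\delta]$.

\begin{lem}\label{basic}
For an $n$-tame trap and $k\le n$, we have at every depth $\ell$
\begin{gather}
\sum_{j<k}t_j[D^2\theta_j]_\ell\le C\delta s_k\omega,\qquad U_k\le C(V_k+\delta s_k),\qquad|D^2\theta_k|_\ell\le C(|J_k|+V_k+\delta),\label{b1}\\
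[D^2\theta_k]_\ell+|q(D^2\theta_k)-J_k(\ell)|_\ell+|J_k'|\le C\delta\omega(1+s_k|J_k|),\label{b2}\\
|p(D^2\theta_k)-(1-s_k)\delta F|_\ell\le C(V_k+\delta s_k)(|J_k|+V_k+\delta).\label{b3}
\end{gather}
\end{lem}

\begin{proof}
Write $b_k=|D^2\theta_k|_\ell$, $h_k=[D^2\theta_k]_\ell$ and $S_k=\sum_{j<k}t_jh_j$. Let $\mathcal K$ be the integral operator in (\ref{CZ1}). If $\log W$ is $\frac12$-Lipschitz, then $\mathcal KW\le CW$. By iteration, for small $\eta$, a bounded function $h\ge0$ with $h\le C\mathcal K(W+\eta h)$ therefore satisfies $h\le CW$.

The product rule gives
\begin{equation}\label{Qb}
|Q_k|_\ell\le CU_k(b_k+U_k),\qquad[Q_k]_\ell\le C\big(U_k(h_k+S_k)+S_kb_k\big).
\end{equation}
Hence $\sum_{j<k}t_j|Q_j|_\ell\le CU_k^2$ and $\sum_{j<k}t_j[Q_j]_\ell\le CU_kS_k$. Applying (\ref{CZ1}) to (\ref{peq}) and summing over the steps, we get $S_k\le C\mathcal K(\delta s_k\omega+\eta S_k)$. Thus $S_k\le C\delta s_k\omega$.

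Next put $W_k(\ell)=\sup_{\ell'}e^{-|\ell-\ell'|/4}(1+s_kb_k(\ell'))$. Without summing, we get $h_k\le C\mathcal K(\delta\omega W_k+\eta h_k)$, so $h_k\le C\delta\omega W_k$. Adding oscillations over annuli gives $b_k(\ell')\le b_k(\ell)+C\delta W_k(\ell)e^{|\ell-\ell'|/4}$. For small $\delta$ this implies $W_k\le2(1+s_kb_k)$.

Adding oscillations over the deeper annuli, and using (\ref{res}), we find that the left side of (\ref{b2}) is at most $C\delta\omega(1+s_kb_k)$. By (\ref{peq}) and (\ref{Qb}), the left side of (\ref{b3}) is at most $CU_k(b_k+U_k)$. Together these give $b_k\le C(|J_k|+\delta+U_k^2)$. Summing gives $U_k\le C(V_k+\delta s_k+U_k^2)$, and the last term can be absorbed. All the claims follow.
\end{proof}

We record two consequences. The \emph{interior} of a stage is the set of its depths at distance at least $2\log(1/\delta)+2$ from both of its ends.

\begin{itemize}
\item[(G)] The complement of the interiors consists of at most five intervals, on each of which $\int\omega\le C\log(1/\delta)$. By (\ref{b2}), within each of them $J_k$ changes by $o(1)(1+s_k|J_k|)$, and $a_k$ and $V_k$ change by $o(1)s_k$.
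\item[(H)] By (\ref{b1}) there is an absolute $\eta_1>0$, which we may take as small as we need, such that an $n$-tame trap with $\sup V_n\le\eta_1$ has $\sup U_n\le\eta/2$. Therefore, along a continuous path of traps starting from the trivial trap $f=1$, the traps are $n$-tame up to and including the first one with $\sup V_n=\eta_1$.
\end{itemize}

The next lemma says that the deep part of a trap has little effect on the shallow part.

\begin{lem}\label{local}
If the densities of two $n$-tame traps agree at depths $\ell\le\ell_0-1$, then $|\tilde J_k-J_k|\le C\delta(1+s_k|J_k|)$ for $\ell\le\ell_0$ and $k\le n$.
\end{lem}

\begin{proof}
Put $d_k=\|D^2\theta_k-D^2\tilde\theta_k\|_\ell$ and $E_k=\sum_{j<k}t_jd_j$. We have $\|F-\tilde F\|_\ell\le Ce^{\ell-\ell_0}$, $\sum_{j<k}t_j\|D^2\theta_j\|_\ell\le C\eta$, and
\[
\|Q_k-\tilde Q_k\|_\ell\le C\eta(d_k+E_k)+CE_k\|D^2\theta_k\|_\ell .
\]
The operator $\mathcal K'$ in (\ref{CZ2}) satisfies $\mathcal K'W\le CW$ when $\frac34\le(\log W)'\le\frac54$. Subtracting the two equations (\ref{peq}) and summing gives $E_k\le C\mathcal K'(\delta s_ke^{\ell-\ell_0}+\eta E_k)$. Since $e^{-\ell}E_k$ is bounded, it follows that $E_k\le C\delta s_ke^{\ell-\ell_0}$. In turn $d_k\le C\mathcal K'(\delta e^{\ell-\ell_0}W_k+\eta d_k)$, with $W_k$ as in the previous proof. So $d_k\le C\delta e^{\ell-\ell_0}W_k$. We conclude by averaging over the disc.
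\end{proof}

From now on a dot denotes $\delta^{-1}d/d\ell$, and
\[
\mu_k=s_k|J_k|+V_k,\qquad y_k=a_k+s_kJ_k,\qquad z_k=\av y_k .
\]
Note that $|y_k|\le\mu_k$ and $\av\mu_k\le2s_kV_k$.

\begin{lem}\label{reduced}
Consider an $n$-tame trap and $k\le n$. In the interior of a seed,
\begin{equation}\label{seed}
\dot J_k=1-s_k+\mathcal O(\mu_k+\delta).
\end{equation}
In the interior of the amplifier put $\lambda=\gamma$, and in that of the burst put $\lambda=0$. There, with
\[
G_k=a_ky_k+z_kJ_k-\lambda y_k=\big(s_k(a_k-\lambda)+z_k\big)J_k+a_k(a_k-\lambda),
\]
we have
\begin{align}
\dot J_k&=G_k-\av G_k+\mathcal O\big((V_k+\lambda)V_k\mu_k+\delta(s_k+\mu_k)\big),\label{Jeq}\\
\dot a_k&=\av G_k+s_k\,\mathcal O\big((V_k+\lambda)V_k^2+\delta(s_k+V_k)\big).\label{aeq}
\end{align}
\end{lem}

\begin{proof}
By (\ref{Qb}) and Lemma \ref{basic}, $[Q_k]_\ell\le C\delta(\mu_k+\delta)$. So (\ref{seed}) follows from (\ref{peq}) and (\ref{res}).

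Now fix a depth $\ell_0$ in the interior of the amplifier or the burst, and evaluate $J_k,a_k,V_k,\mu_k,y_k,z_k$ there. Put $\nu_k=V_k+\lambda$ and $r_k=\delta(s_k+\mu_k)$. In this proof we measure functions on the plane in the seminorm $\sup_\ell e^{-|\ell-\ell_0|/2}[\,\cdot\,]_\ell$, which ignores constants. By (\ref{CZ1}), the seminorm of a bounded Hessian is controlled by that of its trace.

\emph{Freezing the coefficients.} Let $\bar P_k$ and $\bar p_k$ be the means of $p(D^2\theta_k)$ and $p(D^2u_k)$ on the circle of depth $\ell_0$. By (\ref{b3}),
\begin{equation}\label{pbar}
|\bar p_k|\le C(V_k^2+\delta s_k),\qquad s_k|\bar P_k|\le C(V_k\mu_k+r_k).
\end{equation}
Let $X_k$ be $D^2u_k$ minus the constant matrix with $(p,q)=(\bar p_k,a_k)$. Let $Z_k$ be $D^2(u_k+\theta_k)$ minus the constant matrix with $(p,q)=(\bar p_k+\bar P_k,a_k+J_k)$. Then $X_k=\av Z_k$, and Lemma \ref{basic} gives
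\[
\|X_k\|_\ell\le C\delta s_ke^{|\ell-\ell_0|/4},\qquad\|Z_k\|_\ell\le C\delta(1+\mu_k)e^{|\ell-\ell_0|/4}.
\]
We expand $Q_k$ using (\ref{bil}). The terms quadratic in $X_k,Z_k$ are $\mathcal O(\delta r_k)$, so
\begin{equation}\label{Qexp}
Q_k=\re q(a_kZ_k+J_kX_k)-p(\bar p_kZ_k+\bar P_kX_k)+\mathcal O(\delta r_k).
\end{equation}
The first term is $\mathcal O(\delta\mu_k)$ and the second is $\mathcal O(\delta(V_k\mu_k+r_k))$.

For $j\ge2$, let $H_j$ be the Hessian of $|x|^2\cos(2j\varphi)/(2-2j^2)$. A computation gives
\[
p(H_j)=\cos2j\varphi,\qquad\re q(H_j)=-\frac j{2(j-1)}\cos2(j-1)\varphi-\frac j{2(j+1)}\cos2(j+1)\varphi .
\]
Put $H=-\lambda H_2-\frac43H_3$. Since $\ell_0$ is in the interior, $F=p(H)+\mathcal O(\delta)$ in our seminorm. We now use (\ref{Qexp}) three times.

\emph{First approximation.} By (\ref{peq}), and then by averaging,
\begin{equation}\label{first}
Z_k=\delta H+\mathcal O\big(\delta(\mu_k+\delta)\big),\qquad X_k=\delta s_kH+\mathcal O\big(\delta s_k(V_k+\delta)\big).
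\end{equation}

\emph{Second approximation.} Inserting (\ref{first}) in (\ref{Qexp}) gives $Q_k=\delta y_k\re q(H)+\mathcal O(\delta(V_k\mu_k+r_k))$. Since $\re q(H)=\cos4\varphi+\frac12\cos8\varphi+\mathcal O(\lambda)$, we obtain in the same way
\begin{align*}
Z_k&=\delta H+\delta y_k(H_2+\tfrac12H_4)+\mathcal O\big(\delta(\nu_k\mu_k+r_k+\delta)\big),\\
X_k&=\delta s_kH+\delta z_k(H_2+\tfrac12H_4)+\mathcal O\big(\delta s_k(\nu_kV_k+\delta)\big).
\end{align*}

\emph{The resonant mode.} Apply $-\delta^{-1}\Pi$ to (\ref{Qexp}) at $\ell_0$. We have $\Pi\re q(H_2)=-1$ and $\Pi\re q(H_3)=\Pi\re q(H_4)=0$. So the first term contributes
\[
a_k(y_k-\lambda)+J_k(z_k-\lambda s_k)+\mathcal O(\nu_kV_k\mu_k+r_k).
\]
Since $\Pi p(H)=0$, (\ref{pbar}) and (\ref{first}) show that the second term contributes $\mathcal O(V_k^2\mu_k+r_k)$. As $\Pi F(\ell_0)=0$, (\ref{peq}) and (\ref{res}) now give
\[
\dot a_k+\dot J_k=G_k+\mathcal O(\nu_kV_k\mu_k+r_k).
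\]
Averaging yields (\ref{aeq}), because $a_k=\av{a+J}_k$. Subtracting yields (\ref{Jeq}).
\end{proof}

The averages are evaluated with the following identities, which are checked by induction on $k$:
\begin{equation}\label{ident}
z_k=s_ka_k-\av{t(1-s)J}_k,\qquad\av G_k=(a_k-\lambda)z_k-\av{tJ(y-z)}_k .
\end{equation}
We also note that in the interior of a seed, if $V_n\le\eta_1$, then (\ref{seed}) implies
\begin{equation}\label{seed2}
\dot V_n\le Cs_n,\qquad\dot J_k\ge\tfrac13-Cs_n|J_k|\quad(k\le n).
\end{equation}

\subsection{Catching a Newton step}

Recall that $s_n\le1/2$. We say that a trap \emph{catches step $n$} if it is $n$-tame and $t_nJ_n(\ell)\ge10$ for some $\ell\ge0$. By (\ref{b2}) and (\ref{b3}), on the circle of that depth
\begin{equation}\label{neg}
\lambda_{\min}(\I+D^2u_{n+1})\le2-\tfrac12t_nJ_n(\ell)\le-3 .
\end{equation}
We first show that a step can be caught once it accounts for a fixed fraction of a small $V_n$.

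\begin{lem}\label{burst}
For every $\vartheta\in(0,1]$ there is $b_0(\vartheta)>0$ such that the following holds for $0<b\le b_0(\vartheta)$ and $\delta\le\delta_0(\vartheta,b)$. Let $n\ge1$. Suppose that an $n$-tame trap and a depth $\ell_0\ge0$, not beyond the end of its amplifier, satisfy
\[
\sup_{\ell\le\ell_0}V_n\le b,\qquad J_k(\ell_0)\ge-\frac b{s_n}\quad(k\le n),\qquad t_n\Big(J_n(\ell_0)^++\frac b{s_n}\Big)\ge\vartheta b .
\]
Then step $n$ is caught by a trap of duration at most $\delta\ell_0+C(\vartheta,b)/s_n$.
\end{lem}

\begin{proof}
Write $J_k^0=J_k(\ell_0)$, and choose $\Theta$ with $\vartheta be^{b\Theta/2}=20$. Cut the trap at $\ell_0$, and append a seed of duration $12b/s_n$ and a burst of duration $\Theta/s_n$. Truncate this new trap at a depth which increases from $0$. Stop when $\sup V_n=\eta_1$ or when the whole trap is reached. By (H) the resulting trap is $n$-tame. We show that it catches step $n$. The estimates below apply to as much of each stage as it contains.

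Down to depth $\ell_0$, Lemma \ref{local} gives $V_n\le b+o(1)$. At $\ell_0$ it gives $J_k\ge(1-o(1))(J_k^0)^+-(1+o(1))b/s_n$. We integrate (\ref{seed2}) over the appended seed, where the integrating factors are $e^{\mathcal O(b)}$, and use (G). For small $b$ we find that $V_n\le Cb<\eta_1/2$ before the interior of the burst, and that at the start of this interior
\[
J_k\ge\tfrac12(J_k^0)^++2b/s_n\quad(k\le n),\qquad t_nJ_n\ge\vartheta b/2 .
\]

Consider the interior of the burst, for as long as $J_k\ge b/s_n$ for all $k\le n$. There $V_k=a_k\le\eta_1$ and $a_n\ge b$. By (\ref{ident}),
\[
0\le z_k\le s_ka_k\le y_k,\qquad\av G_k\le a_kz_k\le a_k^2/2 .
\]
If $\eta_1$ is small, (\ref{Jeq}) therefore gives
\[
\dot J_k/J_k\ge0.9\,s_ka_k+z_k-C\delta s_n/b .
\]
The duration is at most $\Theta/s_n$, so $J_k\ge(2-o(1))b/s_n$. Hence our assumption on the $J_k$ holds in the whole interior. The last inequality and (\ref{aeq}) give
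\[
\dot J_n/J_n\ge z_n+0.8\,s_na_n,\qquad\dot a_n/a_n\le z_n+0.1\,s_na_n .
\]
Since $z_n\le s_na_n$, the ratio $J_n/a_n^{3/2}$ is nondecreasing.

If we stopped because $\sup V_n=\eta_1$, then by (G) we have $a_n\ge\eta_1/2$ somewhere in the interior of the burst. At that depth
\[
t_nJ_n\ge\frac{\vartheta b}2\Big(\frac{\eta_1}{2Cb}\Big)^{3/2}\ge10,
\]
provided that $b_0(\vartheta)$ is small. Otherwise the whole burst is present. Then $\dot J_n/J_n\ge0.8\,bs_n$ gives $t_nJ_n\ge\frac12\vartheta be^{b\Theta/2}=10$ at the end of its interior.
\end{proof}

Steps which are long compared with the progress already made need no amplifier.

\begin{lem}\label{long}
Let $\zeta\in(0,1)$, $T\ge1$ and $\delta\le\delta_0(\zeta)$. If $t_n\ge\zeta(s_n+1/T)$, then step $n$ is caught by a trap of duration at most $C(\zeta)T$.
\end{lem}

\begin{proof}
Let $c_0$ be a small absolute constant. If $s_n\le c_0t_n$, let a single seed grow to duration $40/t_n$. By (\ref{seed2}), (G) and (H), it remains $n$-tame with $V_n\le Cc_0+o(1)<\eta_1$, and $t_nJ_n\ge10$ at its end. If $s_n>c_0t_n$, apply Lemma \ref{burst} to the trivial trap with $\ell_0=0$, $\vartheta=\zeta$ and $b=b_0(\zeta)$. In both cases the duration is at most $C(\zeta)/t_n$, and $t_n\ge\zeta/T$.
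\end{proof}

The next lemma is the source of the power of $N$. It applies to steps that are exponentially small in the duration.

\begin{lem}\label{short}
There are absolute constants $\gamma,\zeta\in(0,1/16)$ and $\delta_0>0$ such that the following holds for $\delta\le\delta_0$ and $T\ge1$. Suppose that
\[
t_k\le\zeta(s_k+1/T)\quad(k\le n),\qquad\tfrac14\le s_n\le\tfrac12,\qquad t_n\ge e^{-\gamma T/10}.
\]
Then some step $m\le n$ is caught by a trap of duration at most $CT$.
\end{lem}

\begin{proof}
We choose, in this order, a large $M$, a small $\kappa$, small $\zeta,\gamma\le\kappa$, and $\delta_0$. We write $\chi=C(M)\kappa$ for a common bound on the errors below. By the choice of $\kappa$ it is smaller than any absolute constant that we need.

Consider traps made of a seed of duration $\sigma\gamma$ and an amplifier. First keep $\sigma=0$ and let the duration of the amplifier grow from $0$ to $T$. Then let $\sigma$ grow from $0$ to $9$. Stop at the first trap for which one of the following inequalities is an equality:
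\begin{equation}\label{stop}
\text{(a) }\sup_\ell a_n\le2\gamma,\qquad
\text{(b) }\sup_\ell t_k|J_k|\le\kappa\gamma\ \ (k\le n),\qquad
\text{(c) }\sup_\ell V_k\le M\gamma s_k\ \ (1\le k\le n).
\end{equation}
Since $M\gamma<\eta_1$, the traps are $n$-tame until we stop. By (\ref{seed}) and (G), before the interior of the amplifier
\begin{equation}\label{init}
J_k/\gamma=\sigma'(1-s_k)+\mathcal O(\chi),\qquad a_k/\gamma=s_k(\sigma'+\mathcal O(\chi)),
\end{equation}
where $\sigma'$ increases with the depth from $0$ to $\sigma$. As $9s_n\ge9/4$, we do stop. At that moment the interior of the amplifier is nonempty, since otherwise $\sigma=0$ and all $J_k=o(1)$. We study this trap and show that the equality occurs in (b).

\emph{Step 1: the equations decouple.} Fix $1\le k\le n$, and put $s=s_k$, $\alpha=a_k/\gamma$ and $\beta=J_k/\gamma$. Let $t^*=\max_{j<k}t_j\le\kappa(s+1/T)$. By (\ref{ident}) and (b),
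\[
|z_k-sa_k|\le t^*V_k,\qquad|\av{tJ(y-z)}_k|\le\kappa\gamma sV_k+Ct^*V_k^2 .
\]
Parametrize the interior of the amplifier by $\xi=\gamma s\delta(\ell-\ell_*)$, where $\ell_*$ is its first depth. Then $0\le\xi\le sT$. Using (c), equations (\ref{Jeq}) and (\ref{aeq}) become
\begin{align*}
\frac{d\alpha}{d\xi}&=\alpha^2-\alpha+\mathcal O\big(\chi(s+1/T)\big),\\
\frac{d\beta}{d\xi}&=\big(2\alpha-1+\mathcal O(\chi)\big)\beta+\frac{1-s}s(\alpha^2-\alpha)+\mathcal O(\chi).
\end{align*}
The initial values are given by (\ref{init}) with $\sigma'=\sigma$.

\emph{Step 2: the case $s\le1/50$.} We have $|\alpha(0)|\le10s$. While $|\alpha|\le1/4$, we have $d|\alpha|/d\xi\le-|\alpha|/2+C\chi(s+1/T)$. Since $\xi\le sT$, it follows that $|\alpha|\le11s<1/4$ throughout. Then $d|\beta|/d\xi\le-|\beta|/3+C$, and so $|\beta|\le C$.

\emph{Step 3: the case $s>1/50$.} Let $\rho=10^{-3}$. The derivative of $\alpha$ is positive at $\alpha=-\rho$ and for $\alpha\ge3/2$. It is at most $-\rho/8$ for $1/4\le\alpha\le1-\rho$. So the range of $\xi$ splits into three consecutive parts, each possibly empty. On the first, $\alpha\ge1-\rho$. On the second, which has length at most $8/\rho$, we have $1/4\le\alpha\le1-\rho$. On the third, $|\alpha|\le1/4$.

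If the first part is nonempty, then $\sigma\ge3/2$ and $\beta(0)\ge1/2$. On it, while $\beta\ge1/2$, we have $d\beta/d\xi\ge(1-3\rho)\beta-51\rho\ge\beta/2$. Hence
\begin{equation}\label{grow}
\beta\ge\tfrac12e^{\xi/2}\quad\text{on the first part.}
\end{equation}
On the second part $\beta^-\le C$ by Gronwall's inequality. On the third, $d\beta^-/d\xi\le-\beta^-/3+C$. Thus $\beta\ge-C$ throughout.

\emph{Step 4: (c) is strict.} By (\ref{res}) we have $0\le J_0\le9\gamma$. Together with (\ref{init}), (G) and Steps 2 and 3, this shows that $J_k\ge-C_1\gamma$ at all depths for all $k\le n$, where $C_1$ does not depend on $M$. Hence $a_k\le a_n+C_1\gamma\le C\gamma$. Using Step 2 when $s_k\le1/50$, we get $a_k\le C\gamma s_k$ for all $k$. Therefore
\[
V_k\le a_k+4C_1\gamma s_k\le C_2\gamma s_k,
\]
where $C_2\ge C_1$ does not depend on $M$. We take $M=2C_2$.

\emph{Step 5: (a) is strict.} Suppose that $\sup a_n=2\gamma$, and take $k=n$. By (\ref{init}) and (G), $\alpha>3/2$ somewhere in the interior. By Step 3, the first part is then the whole interior and $\sigma>0$. So the amplifier has duration $T$, and $\xi$ reaches $\gamma T/5$. By (\ref{grow}), $t_nJ_n$ reaches $\frac12\gamma t_ne^{\gamma T/10}\ge\gamma/2$. This contradicts (b).

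\emph{Step 6: conclusion.} We now know that $\sup t_m|J_m|=\kappa\gamma$ for some $m\le n$. Since $t_m\le2\zeta$, we have $\sup|J_m|\ge\kappa\gamma/(2\zeta)$. For small $\zeta$ this is much larger than the bounds $C\gamma$ in (\ref{init}), Step 2 and Step 4. Hence $s_m>1/50$, and by (G) there is a depth $\ell_0$ in the amplifier with $t_mJ_m(\ell_0)\ge\kappa\gamma/2$. Put $\vartheta=\kappa/(2M)$ and $b=M\gamma$, and choose $\gamma$ so small that $b\le b_0(\vartheta)$. Lemma \ref{burst} then applies to step $m$.
\end{proof}

\begin{prop}\label{catch}
There are absolute constants $c_1,C_3,\delta_0>0$ with the following property. Let $\delta\le\delta_0$ and $T\ge1$, and let $t_0,\dots,t_{n-1}\in(0,1]$ satisfy $n\le e^{c_1T}/8$ and $s_n\ge1/2$. Then some step $m<n$ with $s_m<1/2$ is caught by a trap of duration at most $C_3T$.
\end{prop}

\begin{proof}
Take $c_1=\gamma/10$. We may assume that $n$ is the first index with $s_n\ge1/2$. If $t_k\ge\zeta(s_k+1/T)$ for some $k<n$, we use Lemma \ref{long}. Otherwise all $t_k\le1/8$, so the first index $k_0$ with $s_{k_0}\ge1/4$ has $s_{k_0}\le3/8$. Then $\sum_{k_0\le k<n}t_k\ge1/8$, and one of these steps has $t_k\ge e^{-c_1T}$. Lemma \ref{short} applies to it.
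\end{proof}

\section{Proof of the lower bounds}\label{lower}

\subsection{From the plane to the torus}

Fix $\delta\le\delta_0$. Let $L$ be large depending on $\delta$, and put $T=\delta L/C_3$. We consider traps of duration at most $\delta L$ and dilate them by the factor $e^L$, rescaling the iterates so that their Hessians keep the same values. For a dilated trap $\tilde f$, the function $\tilde f-1$ is supported in the disc of radius $e^{L+1}$, and its derivatives of order at most three are bounded by $C\delta$. For a disc $B$ we write $\|G\|_B=\|G\|_{L^4(B)}+\|G\|_{C^{1/4}(B)}$.

\begin{lem}\label{transfer}
There is an absolute constant $K$ such that the following holds with $\iota=e^{-KL}$. Let $m+1\le e^L$ and $s_m\le1/2$, and let $\tilde f$ be a dilated $m$-tame trap with iterates $\tilde u_k$. Let $B$ be any disc of radius $R\ge\iota^{-2}$. Suppose that smooth functions $u_0=0,u_1,\dots,u_{m+1}$ satisfy the differential equations in (\ref{algo}) on $B$, with the same step sizes and a density $f$, and that
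\[
\|f-\tilde f\|_B\le\iota,\qquad\|u_k\|_{L^4(B)}\le\iota R^2\quad(k\le m+1).
\]
Then $|D^2u_k-D^2\tilde u_k|\le e^{-L}$ on the concentric disc of radius $R/2$, for all $k\le m+1$.
\end{lem}

\begin{proof}
We first collect bounds on the dilated planar iterates for $k\le m$. Since $e^{(\ell-L)/4}\omega(\ell)\le1$, Lemma \ref{basic} gives
\[
\|D^2\tilde u_k\|_{C^{1/4}(\R^2)}\le C\eta,\qquad
\pi_k:=t_k\big(1+\|D^2\tilde\theta_k\|_{C^{1/4}(\R^2)}\big)\le Ct_k\big(1+\sup_\ell|J_k|\big).
\]
By (\ref{b2}), $\sup|J_k|\le C+C\sum_i|J_k(i)|$, where $i$ runs over the integers in $[0,L]$. As $V_m\le\eta$, we get $\sum_{k<m}\pi_k\le CL$. Also $\pi_m\le e^{CL}$ by (\ref{b2}) and Gronwall's inequality. Thus
\begin{equation}\label{prod}
\prod_{k\le m}(1+C\pi_k)\le e^{C'L}.
\end{equation}
Moreover $\|D^2\tilde\theta_k\|_{L^2}\le C(\|\tilde f-1\|_{L^2}+\|D^2\tilde u_k\|_{L^2})$, which yields $\|D^2\tilde\theta_k\|_{L^2}\le Ce^L$. By the Sobolev inequality, $\tilde\theta_k$ is within $Ce^LR^{3/2}$ of an affine function in $L^4(B)$.

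Let $h=R/(2m+2)$, and let $B_k$ be the concentric disc of radius $R-kh$. Put $w_k=u_k-\tilde u_k$ and $E_k=\|D^2w_k\|_{B_k}$, so that $E_0=0$. Suppose that $k\le m$ and $E_k\le e^{-L}$. The function $v=w_{k+1}-w_k$ solves
\[
\cof(\I+D^2u_k):D^2v=t_k\big(f-\tilde f-(f_k-\tilde f_k)-\cof D^2w_k:D^2\tilde\theta_k\big).
\]
On $B_k$ the coefficients are within $C\eta$ of $\I$ in $C^{1/4}$, and the right side has norm at most $\iota+C\pi_kE_k$. Also, $v$ is within $Ce^L\iota R^2$ of an affine function in $L^4(B)$. We apply the interior $W^{2,4}$ estimate on discs of radius comparable to $h$, and then the interior Schauder estimate on unit discs \cite{GT}. The constants are absolute because $\eta$ is small. We obtain
\[
E_{k+1}\le(1+C\pi_k)E_k+C\iota+Ch^{-2}e^L\iota R^2\le(1+C\pi_k)E_k+Ce^{3L}\iota .
\]
By (\ref{prod}), $E_{k+1}\le e^{CL}\iota$. This is at most $e^{-L}$ if $K$ is large, which closes the induction.
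\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Take $\delta=\varepsilon/C$, so that $|D^j(\tilde f-1)|\le\varepsilon$ for $j\le3$ and all dilated traps. List the traps of duration at most $\delta L$ whose four durations are multiples of $e^{-L}\iota$. There are at most $e^{CL}$ of them. Changing the durations by at most $h$ changes the dilated density by at most $Ch$ in $C^1$, and by at most $Ce^{L/2}h$ in $L^4$. So every trap of duration at most $\delta L$ is within $\iota$ of a listed one in the norm of Lemma \ref{transfer}. We call a single seed of duration $3\delta$ the \emph{witness}.

Divide a large square into $\mathcal N\le e^{CL}$ cells of side $2R$, where $\mathcal N$ is a perfect square at least twice the length of the list. Put each listed trap at the center of its own cell, and put the witness at the center of every other cell. Extend the resulting density with period $\Lambda=2R\sqrt{\mathcal N}$, and shrink it to period $1$. This gives $f\in\mathcal F(\varepsilon,\Lambda)$, with $\|f-1\|_{L^1}\le Ce^{2L}R^{-2}$.

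Consider admissible iterates satisfying (\ref{safe}). By Lemma \ref{elem}, $\|u_k\|_{L^4(\Omega)}\le Ce^L/R$. In the dilated variables, the norm over one period is therefore at most
\begin{equation}\label{L4}
C\Lambda^{5/2}e^L/R\le e^{CL}R^{3/2}\le\iota R^2,
\end{equation}
if we take $R=e^{K'L}$ with $K'$ a large absolute constant. Then $\Lambda\le e^{K''L}$ for an absolute $K''$. We set $L=(\log N)/K''$, so that $f\in\mathcal F(\varepsilon,N)$. For a small absolute $c$ and $N\ge N_0(\varepsilon)$, we have $N^{c\varepsilon}\le e^{c_1T}/8\le e^L$.

Let $1\le n\le N^{c\varepsilon}$. If $s_n\ge1/2$, then Proposition \ref{catch} gives a trap which catches some step $m<n$. Apply Lemma \ref{transfer} on the disc inscribed in the cell of a listed trap within $\iota$ of it. By (\ref{neg}), $u_{m+1}$ is not admissible, which is a contradiction. Hence $s_n<1/2$.

By (\ref{b1}), (\ref{b2}) and (H), the witness is $n$-tame, and its planar iterates satisfy $|D^2\tilde\theta_k|\le C\delta$. So (\ref{peq}) gives $\tilde f_n=1+2s_n\delta F+\mathcal O(\delta^2)$. We may assume that $e^{-L}\le\delta^2$. Lemma \ref{transfer} with $m=n-1$ then gives
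\[
f-f_n=2(1-s_n)\delta F+\mathcal O(\delta^2)
\]
on every copy of the witness. Thus $|f-f_n|\ge\delta/4$ on a fixed fraction of the union of the $\mathcal N$ discs of radius $e^{L+1}$. On the other hand, $f-f_0$ is supported in this union and is bounded by $5\delta$. The $L^p$ bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We keep the same parameters. Proposition \ref{catch} gives a trap which catches a step $m<n$. Repeat its dilation with period $8R$, and shrink to period $1$ to obtain $f\in\mathcal F(\varepsilon,N)$. In the dilated variables, $f$ agrees with a translate of the trap on every disc of radius $R$.

Suppose that $u_1,\dots,u_{m+1}$ are admissible. Let $k\le m$, and assume that $f_j\ge f/4$ for $j\le k$, which is true for $k=0$. By Lemma \ref{elem}, (\ref{safe}) holds up to index $k+1$, and hence so does the bound (\ref{L4}). So Lemma \ref{transfer} applies, with $k$ in place of $m$, on every disc of radius $R$. If $k<m$, it gives $|D^2u_{k+1}|\le2\eta$ everywhere, and thus $f_{k+1}\ge f/4$. When we reach $k=m$, it shows with (\ref{neg}) that $u_{m+1}$ is not admissible.
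\end{proof}

\subsection{Remarks on the proof}

For very short steps, the reduced system in the amplifier is close to $a'=\delta s(a^2-\gamma a)$, and the Newton direction is a multiple of $\partial a/\partial s$. At the unstable equilibrium $a=\gamma$, the Hessian stays small while this derivative grows at a rate of order $\delta$ per unit of depth. About $\log N$ units of depth are available, which explains the exponent. The bound $t_k|J_k|\le\kappa\gamma$ ensures that the Newton errors do not disturb this picture. When it is attained, the burst takes over, and there the Newton errors have a favourable sign.

In Theorem \ref{T2} we control only the cell whose trap is suited to the given steps, and the witnesses. In the other cells the iterates may become very degenerate. Condition (\ref{safe}) is used only in (\ref{L4}), to show that those cells have little effect on the ones we control.

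\section{Proof of convergence}\label{upper}

We now allow any $d\ge2$. We follow Caffarelli's perturbation method \cite{Ca}, which Guti\'errez and Nguyen \cite{GN} applied to the linearized equation. The point here is to lose only a factor $1+C\varepsilon$ at each scale. For this we put the error in divergence form and treat the linearized operator as one with integrable degeneracy, as Loeper did in \cite{L}.

Let $K\ge1$. We call a smooth convex function $\psi$ on the unit ball $B_1$ \emph{$K$-flat} if $|\det D^2\psi-1|\le\varepsilon$ and $|\psi-|x|^2/2|\le K\varepsilon$. We rely on three known estimates, valid for $K$-flat functions when $\varepsilon$ is small in terms of $d$ and $K$.

\begin{itemize}
\item[(E1)] There is a quadratic polynomial $P$ with $\det D^2P=1$ and $|P-|x|^2/2|\le C_dK\varepsilon$ on $B_1$, such that $|\psi-P|\le C_d\varepsilon(1+Kr^3)$ on $B_r$ for $r\le r_d$. See the proof of \cite[Lemma 3.1]{FJM}.
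\item[(E2)] $D^2\psi$ is bounded by $C_d$ in $L^{d(2d+1)}(B_{3/4})$. If $[\det D^2\psi]_{C^{1/2}}\le1$, it is also bounded by $C_d$ in $C^{1/2}(B_{3/4})$. See \cite{Ca}.
\item[(E3)] Solutions of $\cof D^2\psi:D^2\phi=0$ in $B_{3/4}$ with $|\phi|\le1$ satisfy uniform interior H\"older estimates. See \cite{CG}.
\end{itemize}

We use the norm $\|h\|_*=\|h\|_{L^\infty}+N^{-1/2}[h]_{C^{1/2}}$, which is submultiplicative. Below, $C$ depends only on $d$, while $C_\varepsilon$ and $c_\varepsilon$ may also depend on $\varepsilon$.

\begin{lem}\label{schauder}
Let $u$ be smooth, periodic and admissible, with $\|\det(\I+D^2u)-1\|_*\le\varepsilon\le\varepsilon_0(d)$. Let $\theta$ be smooth and periodic, and put $h=\cof(\I+D^2u):D^2\theta$. Then
\[
\|D^2u\|_*\le C_\varepsilon N^{C\varepsilon},\qquad\|D^2\theta\|_*\le C_\varepsilon N^{C\varepsilon}\|h\|_* .
\]
\end{lem}

\begin{proof}
\emph{Step 1: rescaling the potential.} Fix a small $\rho=\rho(d)$, and let $K$ be large in terms of $\rho$. If $\psi$ is $K$-flat, (E1) gives a matrix $A$ with $\det A=1$ and $|A-\I|\le C\varepsilon$ such that $\rho^{-2}\psi(\rho Ax)$ is $K$-flat after an affine function is subtracted. We may iterate this about any point of $B_{3/4}$, with $16K$ in place of $K$. Summing the changes in the affine parts gives
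\begin{equation}\label{grad}
|\nabla\psi-x|\le C\varepsilon\quad\text{in }B_{3/4}.
\end{equation}

\emph{Step 2: rescaling the linear equation.} Let $\psi$ be $K$-flat, $U=\cof D^2\psi$ and $U:D^2\theta=h$ in $B_1$. For a constant $M=M(d)$, define
\[
E(\theta)=\inf_P\big(|D^2P|+M\|\theta-P\|_{L^\infty(B_1)}\big),
\]
where $P$ runs over harmonic polynomials of degree at most two. We claim that $\hat\theta(x)=\rho^{-2}\theta(\rho Ax)$ satisfies
\begin{equation}\label{Estep}
E(\hat\theta)\le(1+C\varepsilon)E(\theta)+C\|h\|_{L^\infty}.
\end{equation}

Fix $P$, and put $m=\|\theta-P\|_{L^\infty}$, $\sigma=\varepsilon|D^2P|+\|h\|_{L^\infty}$ and $v=\psi-|x|^2/2$. Since $\Delta P=0$ and cofactor matrices of Hessians are divergence free,
\[
U:D^2P={\rm div}(G\nabla v),\qquad G=\int_0^1\frac d{dt}\Big|_{t=0}\cof(\I+sD^2v+tD^2P)\,ds .
\]
Let $r=2d+1$. By (E2) and (\ref{grad}), we have ${\rm div}(U\nabla(\theta-P))={\rm div}\,W$ in $B_{3/4}$, with $\|W\|_{L^r}\le C\sigma$ and $\|U^{-1}\|_{L^r}\le C$. Let $\phi_1$ solve the same equation with zero boundary values. Testing with $(\phi_1-t)^+$ for $t\ge0$ and using H\"older's inequality gives
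\[
\|\nabla(\phi_1-t)^+\|_{L^1}\le C\sigma|\{\phi_1>t\}|^{1-2/r}.
\]
Since $2/r<1/d$, the Sobolev inequality and Stampacchia's iteration give $\phi_1\le C\sigma$. The same bound holds for $-\phi_1$.

The remainder $\phi_0=\theta-P-\phi_1$ solves $U:D^2\phi_0=0$, and $|\phi_0|\le m+C\sigma$. For small $\varepsilon$, it is within $\rho^3(m+C\sigma)$ of a harmonic function on $B_{1/2}$. Indeed, as $\varepsilon\to0$, bounded solutions are locally compact by (E3), and $U\rightharpoonup\I$ by (E2) and the weak continuity of minors. Passing to the limit in $\int\phi_0\,U:D^2\zeta=0$, for test functions $\zeta$, shows that every limit is harmonic.

Let $P_1$ be the second order Taylor polynomial of that harmonic function. Rescale $P+P_1$ in the same way as $\theta$, and make it harmonic again by subtracting a multiple of $|x|^2$ of size $C\varepsilon|D^2(P+P_1)|$. For small $\rho$ and $\varepsilon$, the result $\hat P$ satisfies
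\[
\|\hat\theta-\hat P\|_{L^\infty(B_1)}\le m/2+C\sigma,\qquad|D^2\hat P|\le|D^2P|+C_4m+C\sigma .
\]
Taking $M=2C_4$ proves (\ref{Estep}).

\emph{Step 3: iteration.} Normalize $u$ and $\theta$ to have mean zero. Periodicity and convexity give $|u|\le C$. Fix $x_0$, and let $R$ be large depending on $\varepsilon$. Then $R^{-2}\Psi(x_0+Ry)$ is $K$-flat up to an affine function. After $k$ rescalings we are in coordinates $x=x_0+R\rho^kA_ky$, where $A_k$ and $A_k^{-1}$ have operator norm at most $(1+C\varepsilon)^k$. By (\ref{Estep}), the value of $E$ in these coordinates satisfies
\begin{equation}\label{Ek}
E_k\le C(1+C\varepsilon)^k\big(R^{-2}\|\theta\|_{L^\infty}+k\|h\|_{L^\infty}\big).
\end{equation}

First take $k$ with $R^{1/4}\le R\rho^k\le R^{1/2}$. For small $\varepsilon$ we have $(1+C\varepsilon)^k\le R^{1/8}$, so the image of $B_1$ contains a cube of side $2$. On this cube $\theta$ is within $CRE_k$ of an affine function. Since $\theta$ is periodic with mean zero,
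\[
\|\theta\|_{L^\infty}\le CRE_k\le CR^{-7/8}\|\theta\|_{L^\infty}+C_\varepsilon\|h\|_{L^\infty}.
\]
Hence $\|\theta\|_{L^\infty}\le C_\varepsilon\|h\|_{L^\infty}$.

Next take the first $k$ with $R\rho^k(1+C\varepsilon)^k\le1/N$. Then $k\le C\log(RN)$, and (\ref{Ek}) gives $E_k\le C_\varepsilon N^{C\varepsilon}\|h\|_*$. In the coordinates $y$, the $C^{1/2}$ seminorms of the determinant and of $h$ are at most $\varepsilon$ and $\|h\|_*$. By (E2) and the Schauder estimate, the Hessians of the rescaled $\Psi$ and $\theta$ are bounded in $C^{1/2}(B_{1/2})$ by $C$ and $C(E_k+\|h\|_*)$. Returning to $x$, we obtain the required bounds on a ball of radius $c_\varepsilon N^{-1-C\varepsilon}$ about $x_0$. For points further apart, the H\"older bounds follow from the uniform ones.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We have $\|f-f_0\|_*\le3\varepsilon$. Suppose that $u_n$ is admissible and $\|f-f_n\|_*\le3\varepsilon$. Then Lemma \ref{schauder} applies with $6\varepsilon$ in place of $\varepsilon$. Expanding the determinant, we get for $0\le t\le1$
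\[
\|f-\det(\I+D^2u_n+tD^2\theta_n)\|_*\le\big(1-t+C_\varepsilon N^{C\varepsilon}t^2\big)\|f-f_n\|_* .
\]
Let $\tau\ge2C_\varepsilon N^{C\varepsilon}$, which for large $N$ follows from $\tau\ge N^{(C+1)\varepsilon}$. Then the factor on the right is at most $1-t/2$ for $t\le1/\tau$. In particular the determinant stays positive along the step, so $u_{n+1}$ is admissible. By induction, $\|f-f_n\|_*\le3\varepsilon(1-1/(2\tau))^n$. By Lemma \ref{schauder} again, $\sum\|D^2\theta_n\|_*<\infty$. The limit of $u_n$ solves the equation, and it is admissible because $f>0$.
\end{proof}

\section{A non-uniform example}\label{target}

An oscillating target creates a second and much simpler obstruction. For general $g$, the algorithm of \cite{SAK} uses $f_n=g(x+\nabla u_n)\det(\I+D^2u_n)$ and the full linearization of this expression. The following example shows that Theorem \ref{T3} cannot be extended to targets which vary at scale $1/N$.

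\begin{prop}
Let $0<\varepsilon\le1/2$, let $N$ be a large integer, and take $f=1+\varepsilon\cos2\pi x_1$ and $g=1+\varepsilon\cos2\pi Nx_1$. Let $u$ be the solution. For any step sizes in $(0,1]$, if $u_0=0,\dots,u_n$ are admissible and $\|\nabla u_n-\nabla u\|_{L^1}\le\frac12\|\nabla u\|_{L^1}$, then $n\ge c\varepsilon^2N$.
\end{prop}

\begin{proof}
All functions depend only on $x=x_1$. For $k<n$, put $Y=x+u_k'$ and $h=g(Y)\theta_k'$. Then $f_k=g(Y)Y'$, and the Newton equation is $h'=f-f_k$. So $\|h'\|_{L^1}\le2$. Admissibility of $u_k$ and $u_{k+1}$ gives $t_k\|\theta_k''\|_{L^1}\le2$. Differentiating $\theta_k'=h/g(Y)$, we deduce that
\[
t_k\int|h|\,|g'(Y)|\,Y'\,dx\le C .
\]
We can write $|g'|=4\varepsilon Ng+\Gamma'$, where $\Gamma$ is periodic and $|\Gamma|\le C$. An integration by parts shows that $\int|h|\Gamma'(Y)Y'$ is bounded. Hence $t_k\int|h|f_k\le C/(\varepsilon N)$. Since $\int|h|(f-f_k)=\int|h|h'=0$, we obtain $\|u_{k+1}'-u_k'\|_{L^1}\le C/(\varepsilon N)$. On the other hand, integrating (\ref{MA}) gives $u'=\frac\varepsilon{2\pi}\sin2\pi x+\mathcal O(\varepsilon/N)$, so $\|u'\|_{L^1}\ge c\varepsilon$.
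\end{proof}

\section{Concluding remarks}\label{conc}

The densities in $\mathcal F(\varepsilon,N)$ satisfy $\|f\|_{C^{2,\alpha}}\le CN^3$. By Theorem \ref{T1}, the damping parameter which keeps the iterates of \cite{LR,SAK} convex must therefore grow, in the worst case, at least like a power of this norm. In particular it cannot be bounded in terms of the extreme values of the densities, however close these are to $1$. Theorem \ref{T2} shows that, under (\ref{safe}), no rule for the step sizes gives a number of iterations that is polylogarithmic in the resolution.

These results concern the algorithm before discretization, started from the identity map. The constant $c$ is very small and $N_0(\varepsilon)$ is very large, so there is no conflict with the good performance reported in \cite{SAK} on $256\times256$ images. We make no claim about methods which modify the Newton direction or continue after convexity is lost. We also do not know the best constant in the exponent, or whether (\ref{safe}) can be dropped from Theorem \ref{T2}.

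\begin{thebibliography}{99}

\bibitem{B} {\sc Y. Brenier}, {\em Polar factorization and monotone rearrangement of vector-valued functions}, Comm. Pure Appl. Math. 44 (1991), pp. 375--417.

\bibitem{BP} {\sc P. A. Browne, J. Prettyman, H. Weller, T. Pryer and J. Van lent}, {\em Nonlinear solution techniques for solving a Monge-Amp\`ere equation for redistribution of a mesh}, arXiv:1609.09646.

\bibitem{Ca} {\sc L. A. Caffarelli}, {\em Interior $W^{2,p}$ estimates for solutions of the Monge-Amp\`ere equation}, Ann. of Math. 131 (1990), pp. 135--150.

\bibitem{CG} {\sc L. A. Caffarelli and C. E. Guti\'errez}, {\em Properties of the solutions of the linearized Monge-Amp\`ere equation}, Amer. J. Math. 119 (1997), pp. 423--465.

\bibitem{CE} {\sc D. Cordero-Erausquin}, {\em Sur le transport de mesures p\'eriodiques}, C. R. Acad. Sci. Paris Ser. I 329 (1999), pp. 199--202.

\bibitem{FJM} {\sc A. Figalli, Y. Jhaveri and C. Mooney}, {\em Nonlinear bounds in H\"older spaces for the Monge-Amp\`ere equation}, J. Funct. Anal. 270 (2016), pp. 3808--3827; arXiv:1508.02692.

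\bibitem{GT} {\sc D. Gilbarg and N. S. Trudinger}, {\em Elliptic Partial Differential Equations of Second Order}, Springer-Verlag, Berlin, 2001.

\bibitem{GN} {\sc C. E. Guti\'errez and T. Nguyen}, {\em Interior second derivative estimates for solutions to the linearized Monge-Amp\`ere equation}, Trans. Amer. Math. Soc. 367 (2015), pp. 4537--4568.

\bibitem{KMT} {\sc J. Kitagawa, Q. M\'erigot and B. Thibert}, {\em Convergence of a Newton algorithm for semi-discrete optimal transport}, J. Eur. Math. Soc. 21 (2019), pp. 2603--2651.

\bibitem{L} {\sc G. Loeper}, {\em On the regularity of the polar factorization for time dependent maps}, Calc. Var. Partial Differential Equations 22 (2005), pp. 343--374.

\bibitem{LR} {\sc G. Loeper and F. Rapetti}, {\em Numerical solution of the Monge-Amp\`ere equation by a Newton's algorithm}, C. R. Acad. Sci. Paris Ser. I 340 (2005), pp. 319--324.

\bibitem{MM} {\sc V. Maz'ya and R. McOwen}, {\em Differentiability of solutions to second-order elliptic equations via dynamical systems}, J. Differential Equations 250 (2011), pp. 1137--1168.

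\bibitem{Mi} {\sc J.-M. Mirebeau}, {\em Discretization of the 3D Monge-Amp\`ere operator, between wide stencils and power diagrams}, ESAIM Math. Model. Numer. Anal. 49 (2015), pp. 1511--1523.

\bibitem{SAK} {\sc L.-P. Saumier, M. Agueh and B. Khouider}, {\em An efficient numerical algorithm for the $L^2$ optimal transport problem with applications to image processing}, arXiv:1009.6039.

\end{thebibliography}

\end{document}
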